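# Error bounds for the lost-customers approximation of semi-open queueing networks with non-decreasing service rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-open queueing network (SOQN) with backordering, each customer needs one of $N$ resources and waits in an external queue while none is free. Otten, Krenzler, Xie, Daduna and Kruse proved that the arrival rate of the corresponding network with lost customers can be adjusted so that both networks have the same throughputs. They based approximations of the resource network and of the external queue on this theorem, but gave no error bounds.

We prove such bounds for stable single-class exponential SOQNs with Poisson arrivals, arbitrary irreducible routing and non-decreasing service rates. First, we give an explicit bound on the total variation distance between the two resource networks. For a fixed arrival rate, and if some node has a bounded service rate, the bound has the exact exponential order in $N$.

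Second, the mean external queue length is at most $1+q^{-1}+q^{-2}$ times its approximation, where $q$ is the smallest probability with which a customer visits a node. If the rates are also concave, it is at least $1/34$ times the approximation. For lines of nodes with constant rates, the upper factor improves to $1$. These factors hold for all stable loads and all numbers of nodes and resources.

*MSC 2020 Subject Classification:* 60K25, 90B22, 60E15

*Keywords:* semi-open queueing network, backordering, lost customers, Norton's theorem, error bounds, stochastic comparison

## 1. Introduction

A semi-open queueing network receives customers from outside but admits at most $N$ of them at a time. An admitted customer holds a resource, such as a robot, a card or a bed, until it leaves. If customers without a resource wait, we speak of an SOQN with backordering (SOQN-BO). If they are rejected, we speak of an SOQN with lost customers (SOQN-LC).

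The SOQN-LC has a product-form steady state. The SOQN-BO in general does not, and its phase space is usually too large for matrix-geometric methods.

### 1.1. Contribution I: From equal throughputs to close distributions

The main theorem of Otten et al. [10, Theorem 10] states that every stable SOQN-BO has an *adjusted* arrival rate at which the SOQN-LC has the same throughput. Then all local throughputs agree, and so do the idle probabilities of nodes with constant rates. The adjusted rate is unique if the service rates are non-decreasing [10, Proposition 11]. These results do not say how close the queue length distributions are.

For non-decreasing service rates, we bound the total variation distance between the joint queue length distributions of the two resource networks (Theorem 8). The bound needs only the routing matrix and the normalisation constants that the approximation already uses. If the arrival rate is fixed and some service rate is bounded, we also obtain the exact exponential rate at which this distance decays in $N$ (Corollary 9).

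The proof encloses the unknown steady state between explicit mixtures of product-form distributions (Theorem 5). The lower half of this enclosure is of a familiar kind. For a two-node model, van Leeuwaarden et al. [14, Proposition 2] proved that losing customers gives stochastic lower bounds for backordering. They also proposed a heuristic increase of the arrival rate. The new part is the upper half.

Proving comparisons by induction over a class of monotone functions is a classical method; see Massey [9] and, for product-form bounds, van Dijk and Lamond [13].

### 1.2. Contribution II: Uniform bounds for the external queue

For the external queue, Otten et al. reduce the inner network to one node by Norton's theorem. This leads to the aggregation formula that goes back to Avi-Itzhak and Heyman [2] and Dallery [3]. Error bounds are left open in [10, Section 4.2], and we know of none for general inner networks.

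For non-decreasing concave rates, we show that the formula is correct up to a factor depending only on one routing parameter $q$ (Theorem 11). The upper bound does not need concavity. For lines of nodes with constant rates, the formula never underestimates the mean external queue length (Proposition 13).

The closest quantitative results known to us concern other models or special cases. Grosof et al. [5] use a saturated system to analyse multiserver-job queues, up to an additive error that depends on the system. If all inner nodes have infinitely many servers, the SOQN-BO is an $M/PH/N$ queue. For multiserver queues with load $\rho$, Li and Goldberg [8] and Hong [6] proved bounds of order $1/(1-\rho)$ that are uniform in $N$. We do not improve Hong's heavy-traffic constant. Our bounds allow queueing inside the network, and for concave rates they have the correct order at every load, also when the external queue is exponentially small in $N$.

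### 1.3. Structure of the paper

Section 2 describes the model and proves the enclosure of its steady state. Section 3 treats the resource network and Section 4 the external queue. Section 5 applies the results to robotic mobile fulfilment systems (RMFSs), and Section 6 concludes. Two elementary estimates are proved in the appendix.

### 1.4. Notation and preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $y^+=\max(y,0)$. The sum of the coordinates of a vector $\mathbf n$ is $|\mathbf n|$, and $\mathbf e_i$ is a unit vector. The integral of $g$ with respect to $\mu$ is $\mu g$. The total variation distance $d_{\mathrm{TV}}$ is the largest difference between the probabilities of an event.

## 2. SOQN with backordering

### 2.1. Description of the model

We use the model of [10]. Customers arrive in a Poisson stream of rate $\lambda>0$, and there are $N\ge1$ resources. The inner network has nodes $\overline J=\{1,\dots,J\}$. When $n$ customers are at node $j$, it completes exponential services at rate $\nu_j(n)$. **Throughout the paper we assume**
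$$0=\nu_j(0)<\nu_j(1)\le\nu_j(2)\le\cdots,\qquad j\in\overline J .$$
The values $\nu_j(n)$ with $n>N$ do not affect the model. Unless stated otherwise, we *freeze* them by setting $\nu_j(n)=\nu_j(N)$ for $n>N$. Freezing preserves concavity.

Routing follows an irreducible stochastic matrix $(r(i,j))$ on $\{0\}\cup\overline J$ with $r(0,0)=0$. Node $0$ is the resource pool. An admitted customer starts at node $j$ with probability $r(0,j)$. A customer routed to $0$ departs, and its resource is passed at once to the first waiting customer, if there is one.

A state is $s=(x,\mathbf n)$, where $x$ is the external queue length and $\mathbf n=(n_1,\dots,n_J)$. The pool holds $N-|\mathbf n|$ resources. The total number of customers is $K=x+|\mathbf n|$, and the state space is
$$E=\{(0,\mathbf n):|\mathbf n|\le N\}\cup\{(x,\mathbf n):x\ge1,\ |\mathbf n|=N\}.$$

Our routing parameter is
$$q:=\min_{j\in\overline J}\Pr(\text{a customer visits node } j \text{ before it departs})\in(0,1].$$

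### 2.2. Stability

Let $\eta$ solve $\eta_j=\sum_{i=0}^J\eta_i r(i,j)$, $0\le j\le J$, with $\eta_0=1$. For $k\in\mathbb N_0$ and $|\mathbf n|=k$, put
$$\alpha_k(\mathbf n)=\frac1{G(k)}\prod_{j=1}^J\prod_{l=1}^{n_j}\frac{\eta_j}{\nu_j(l)},$$
where $G(k)$ is the normalisation constant. This is the steady state of the *stability network* with $k$ customers, in which every departure is immediately followed by an admission.

Let $\varphi(0)=0$ and $\varphi(k)=G(k-1)/G(k)$. By definition,
$$\alpha_k(\mathbf n+\mathbf e_j)\,\nu_j(n_j+1)=\eta_j\,\varphi(k)\,\alpha_{k-1}(\mathbf n),\qquad |\mathbf n|=k-1. \tag{1}$$
Hence node $j$ of the stability network has throughput $\eta_j\varphi(k)$, and its departure rate is $\varphi(k)$.

The SOQN-BO is positive recurrent if and only if
$$\rho:=\lambda/\varphi(N)<1;$$
see [7] and [10, Proposition 1]. We assume this from now on and denote the steady state by $\pi_{\mathrm{BO}}$. The waiting probability and the mean external queue length are
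$$p_{\mathrm{ex}}=\pi_{\mathrm{BO}}(K\ge N),\qquad L_{\mathrm{ex}}=\pi_{\mathrm{BO}}\big[(K-N)^+\big].$$

Put $w_k=\lambda^kG(k)$ and $Z=\sum_{k<N}w_k$. Note that $\varphi(k)w_k=\lambda w_{k-1}$. The approximations of [10, Section 4.2] are
$$p_{\mathrm{ap}}=\frac{w_N}{(1-\rho)Z+w_N},\qquad L_{\mathrm{ap}}=\frac{\rho}{1-\rho}\,p_{\mathrm{ap}} .$$
We also use
$$m=\frac{\rho}{q(1-\rho)},\qquad z=\frac m{1+m},\qquad \varepsilon=\frac{(1+m)p_{\mathrm{ap}}}{1+mp_{\mathrm{ap}}}\le p_{\mathrm{ap}}+\frac{L_{\mathrm{ap}}}q .$$

The next lemma is standard. The coupling in (i) is a form of Efron's monotonicity theorem [4].

**Lemma 1.** *Let $k\ge1$.*

*(i) There is a random pair $(\mathbf n,j)$ with $\mathbf n\sim\alpha_{k-1}$ and $\mathbf n+\mathbf e_j\sim\alpha_k$. Moreover, $\varphi$ is non-decreasing.*

*(ii) For every function $u$ on $\mathbb N_0^J$, with $\mathbf e_0:=\mathbf 0$,*
$$\sum_{\mathbf n}\alpha_k(\mathbf n)\sum_{i=1}^J\sum_{j=0}^J\nu_i(n_i)r(i,j)\big(u(\mathbf n-\mathbf e_i+\mathbf e_j)-u(\mathbf n)\big)=\varphi(k)\sum_{\mathbf n}\alpha_{k-1}(\mathbf n)\Big(u(\mathbf n)-\sum_{j=1}^Jr(0,j)u(\mathbf n+\mathbf e_j)\Big).$$

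*Proof.* (i) Let $\mathbf n$ evolve as the stability network with $k-1$ customers. Add one customer that follows the same routing rules and leaves its current node $j$ at rate $\nu_j(n_j+1)-\nu_j(n_j)\ge0$. Then $\mathbf n+\mathbf e_j$ evolves as the stability network with $k$ customers. Any stationary distribution of this finite chain is the required coupling. Since $\varphi(k)$ is the mean of $\sum_i\nu_i(n_i)r(i,0)$ under $\alpha_k$, we get $\varphi(k)\ge\varphi(k-1)$.

(ii) Insert (1) on the left. Then use $\sum_{i\ge1}\eta_ir(i,0)=1$ and, for $j\ge1$, $\sum_{i\ge1}\eta_ir(i,j)=\eta_j-r(0,j)$. ∎

### 2.3. Monotonicity

We work on the larger space $\mathbb S=\mathbb N_0\times\mathbb N_0^J$. The *positions* of a customer are the nodes in $\overline J$ and the external queue "ex". We put $s_{\mathrm{ex}}=x$, $s_j=n_j$ and $r(\mathrm{ex},j)=r(0,j)$. A *move* from position $i$ is described by
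$$S_ig(s)=\sum_{j=0}^Jr(i,j)\,g(s-\mathbf e_i+\mathbf e_j),\qquad s_i\ge1,$$
again with $\mathbf e_0=\mathbf 0$.

Let $\mathcal M$ be the convex cone of all $g:\mathbb S\to[0,\infty)$ such that
$$S_ig(s)\le g(s)\quad\text{for all positions } i \text{ and all } s \text{ with } s_i\ge1 .$$
It contains all non-negative non-decreasing functions of $K$. By Jensen's inequality, $g\in\mathcal M$ implies $\min(g,c)\in\mathcal M$ for every constant $c\ge0$.

We abbreviate
$$g[x,k]=\sum_{\mathbf n}\alpha_k(\mathbf n)\,g(x,\mathbf n).$$
The next lemma compares the cost of an additional customer inside the network with that of an additional waiting customer. This is how $q$ enters our bounds.

**Lemma 2.** *For $g\in\mathcal M$, $x\ge0$ and $k\ge1$,*
$$0\le q\,\big(g[x,k]-g[x,k-1]\big)\le g[x+1,k-1]-g[x,k-1].$$

*Proof.* Fix $s=(x,\mathbf n)$ and let $u(i)=g(s+\mathbf e_i)$, so that $u(0)=g(s)$. Since $g\in\mathcal M$, the function $u$ is superharmonic for the route of one customer, absorbed at $0$.

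Optional stopping at absorption gives $u(j)\ge u(0)$. Starting at ex and stopping at the first visit to $\{j,0\}$ then gives
$$u(\mathrm{ex})-u(0)\ge q\,(u(j)-u(0)).$$
Average both inequalities over the pair $(\mathbf n,j)$ of Lemma 1(i). ∎

We now uniformise the process. Define
$$c_j(s)=\nu_j(n_j)/\nu_j(N)\quad(j\in\overline J),\qquad c_{\mathrm{ex}}(s)=1_{\{x\ge1,\,|\mathbf n|<N\}},$$
and let $T_ig=(1-c_i)g+c_iS_ig$ for every position $i$. Let $Ug(x,\mathbf n)=g(x+1,\mathbf n)$ and $\Lambda=\lambda+\sum_j\nu_j(N)$. Put
$$T=\frac1\Lambda\Big(\lambda U+\sum_{j=1}^J\nu_j(N)T_j\Big),\qquad A=T_{\mathrm{ex}}^N,\qquad \mathbf Pg=T(Ag).$$
Thus $T$ performs an arrival or a potential service, and $A$ then admits as many customers as possible.

On $E$, the kernel $\mathbf P$ is the uniformised SOQN-BO. It is aperiodic because the empty state has a loop. From any state of $\mathbb S$, the chain enters $E$ almost surely, since nobody is admitted while $|\mathbf n|\ge N$. Therefore
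$$\mathbf P^lg(s)\to\pi_{\mathrm{BO}}g\quad(l\to\infty)\qquad\text{for bounded } g \text{ and all } s\in\mathbb S. \tag{2}$$

**Lemma 3.** *If $g\in\mathcal M$, then $Ag\in\mathcal M$, $\mathbf Pg\in\mathcal M$ and $Ag\le g$.*

*Proof.* Clearly $U$ preserves $\mathcal M$, and $T_kg\le g$ for each position $k$. It remains to show $S_iT_kg(s)\le T_kg(s)$ when $s_i\ge1$.

If $i=k$, then $S_kT_kg(s)\le S_kg(s)\le T_kg(s)$. If $s_k=0$, then $S_iT_kg(s)\le S_ig(s)\le g(s)=T_kg(s)$.

Now let $i\ne k$, $s_k\ge1$ and $c=c_k(s)$. A move from $i$ cannot decrease $c_k$, and $g-S_kg\ge0$. Hence
$$S_iT_kg(s)\le(1-c)S_ig(s)+c\,S_iS_kg(s).$$
The two moves commute, and position $i$ is still occupied after a move from $k$. So $S_iS_kg(s)=S_kS_ig(s)\le S_kg(s)$. Together with $S_ig(s)\le g(s)$, this gives the claim. ∎

**Lemma 4.** *Let $g\in\mathcal M$, $h=Ag$ and $\delta(x,k)=h[x+1,k]-h[x,k]$. For $x,k\ge0$,*
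$$\Lambda\,(\mathbf Pg-h)[x,k]\ \ge\ \lambda\,\delta(x,k)-\varphi(k)\,\delta(x,k-1),$$
*with equality if $k\le N$. The last term is absent for $k=0$.*

*Proof.* By Lemma 1(ii), the left side equals
$$\lambda\delta(x,k)+\varphi(k)\big(h[x,k-1]-(S_{\mathrm{ex}}h)[x+1,k-1]\big).$$
Lemma 3 gives $S_{\mathrm{ex}}h\le h$. At most $N$ consecutive admissions are possible, so $T_{\mathrm{ex}}h=h$. Thus $S_{\mathrm{ex}}h=h$ wherever $x\ge1$ and $|\mathbf n|<N$. ∎

### 2.4. Bounds for the steady state

The *mixture with weights* $v(x,k)\ge0$ is the distribution $\mu$ on $\mathbb S$ given by
$$\mu g=\frac{\sum_{x,k} v(x,k)\,g[x,k]}{\sum_{x,k} v(x,k)}.$$
We need the following mixtures. All weights not listed are zero.

* $\pi^-$ has weights $v(0,k)=w_k$ for $k\le N$. It is the steady state of the SOQN-LC with the unadjusted arrival rate $\lambda$.
* $\pi^{\mathrm{open}}$ has weights $v(0,k)=w_k$ for all $k\ge0$. They are summable because $\varphi(k)\ge\varphi(N)>\lambda$ for $k\ge N$.
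* For $t\in\mathbb N$, the mixture $\pi_t^+$ has weights
$$v(x,k)=w_k\quad(x<t,\ k<N),\qquad v(x,N)=\frac{w_N}{1-\rho}\,z^{(x-t+1)^+}\quad(x\ge0).$$

For $t>1$, the distribution $\pi_t^+$ charges states outside $E$, in which customers wait although resources are free. This freedom will give the load-independent constants of Section 4.

**Theorem 5.** *Consider a stable SOQN-BO with non-decreasing service rates. For all $g\in\mathcal M$ and $t\in\mathbb N$,*
$$\pi^-g\le\pi^{\mathrm{open}}g\le\pi_{\mathrm{BO}}\,g\le\pi_t^+g .$$

*Proof.* By truncation and monotone convergence, we may assume that $g$ is bounded. The first inequality holds because $g[0,k]$ is non-decreasing in $k$ by Lemma 2. Let $h$ and $\delta$ be as in Lemma 4.

*Second inequality.* Multiply the inequality of Lemma 4 at $x=0$ by $w_k$ and sum over $k\ge0$. The right side telescopes to zero. Since $h=g$ on $\{x=0\}$, we get $\pi^{\mathrm{open}}\mathbf Pg\ge\pi^{\mathrm{open}}g$. By Lemma 3 we can iterate this, and (2) gives the claim.

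*Third inequality.* Write $\varphi=\varphi(N)$ and
$$d(x)=\delta(x,N-1),\qquad D(x)=h[x,N]-h[x,N-1].$$
Lemma 2, applied to $h$, gives
$$0\le qD(x)\le d(x). \tag{3}$$
We use the equality case of Lemma 4. Below level $N$ it telescopes:
$$\Lambda\sum_{k<N}w_k(\mathbf Pg-h)[x,k]=\lambda w_{N-1}d(x)=\varphi\, w_N\,d(x). \tag{4}$$
At level $N$ we have $\delta(x,N)=d(x)+D(x+1)-D(x)$, so
$$\Lambda(\mathbf Pg-h)[x,N]=\lambda\big(D(x+1)-D(x)\big)-(\varphi-\lambda)\,d(x). \tag{5}$$

Put $y_x=z^{(x-t+1)^+}$. By (4), (5) and $(1-\rho)\varphi=\varphi-\lambda$, the number $\pi_t^+(\mathbf Pg-h)$ is a positive multiple of
$$(\varphi-\lambda)\sum_{x<t}d(x)+\sum_{x\ge0}y_x\Big(\lambda\big(D(x+1)-D(x)\big)-(\varphi-\lambda)d(x)\Big).$$
The terms $d(x)$ with $x<t$ cancel, since $y_x=1$ there. For $x\ge t$ we have $y_{x-1}-y_x=y_x/m$, and $\lambda/m=q(\varphi-\lambda)$. Summation by parts therefore turns the expression into
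$$-\lambda D(0)-(\varphi-\lambda)\sum_{x\ge t}y_x\big(d(x)-qD(x)\big).$$
This is non-positive by (3). Hence $\pi_t^+\mathbf Pg\le\pi_t^+h\le\pi_t^+g$. Iteration and (2) finish the proof. ∎

**Corollary 6.** *Under the same assumptions, $\pi_{\mathrm{BO}}(K\ge N+x)\le\varepsilon z^x$ for all $x\in\mathbb N_0$. In particular, $L_{\mathrm{ex}}\le\varepsilon m$.*

*Proof.* Under $\pi_1^+$, the event $\{K\ge N+x\}$ has probability $\varepsilon z^x$. Apply Theorem 5 to its indicator, and sum over $x\ge1$. ∎

## 3. Approximation of the resource network

### 3.1. Adjustment

The steady state of the SOQN-LC with arrival rate $\gamma$ is the mixture with weights $v(0,k)=\gamma^kG(k)$, $k\le N$. Let $B(\gamma)$ be its probability of $\{|\mathbf n|=N\}$, the loss probability.

By [10, Theorem 10 and Proposition 11], under our assumptions there is exactly one $\lambda_{\mathrm{LC}}>0$ with
$$\lambda_{\mathrm{LC}}\big(1-B(\lambda_{\mathrm{LC}})\big)=\lambda .$$
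We denote the corresponding steady state by $\pi_{\mathrm{LC}}$. We first bound the size of the adjustment.

**Proposition 7.** *We have $B(\lambda_{\mathrm{LC}})\le p_{\mathrm{ap}}$, and hence $\lambda<\lambda_{\mathrm{LC}}\le\lambda/(1-p_{\mathrm{ap}})$.*

*Proof.* Let $\theta(\gamma)$ be the mean of $\varphi(k)$ under the weights $\gamma^kG(k)$, $k<N$. Its derivative with respect to $\log\gamma$ is the covariance of $k$ and $\varphi(k)$. This is non-negative because $\varphi$ is non-decreasing.

Put $B'=B(\lambda_{\mathrm{LC}})$. From $\varphi(k)G(k)=G(k-1)$ we obtain
$$(1-B')\,\theta(\lambda_{\mathrm{LC}})+B'\varphi(N)=\lambda=(1-p_{\mathrm{ap}})\,\theta(\lambda)+p_{\mathrm{ap}}\,\varphi(N).$$
The second equation and $\lambda<\varphi(N)$ imply $\theta(\lambda)<\varphi(N)$. Since $\lambda_{\mathrm{LC}}>\lambda$, we also have $\theta(\lambda_{\mathrm{LC}})\ge\theta(\lambda)$. Thus
$$B'\big(\varphi(N)-\theta(\lambda)\big)\le\lambda-\theta(\lambda)=p_{\mathrm{ap}}\big(\varphi(N)-\theta(\lambda)\big).\qquad∎$$

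### 3.2. Queue length distributions

Let $\mathbf Y_{\mathrm{BO}}$ and $\mathbf Y_{\mathrm{LC}}$ be distributed as $\mathbf n$ under $\pi_{\mathrm{BO}}$ and $\pi_{\mathrm{LC}}$, respectively. These vectors also determine the content of the pool.

For $I\subseteq\overline J$, a move *touches* $I$ if it starts or ends in $I$. Let $v_i$ be the expected number of remaining moves touching $I$ for a customer at position $i$, and put $V_I=\max_iv_i$. This number depends only on the routing. If no customer can visit node $j$ twice, then $V_{\{j\}}\le2$.

**Theorem 8.** *Consider a stable SOQN-BO with non-decreasing service rates and its adjusted SOQN-LC. Then*
$$d_{\mathrm{TV}}(\mathbf Y_{\mathrm{BO}},\mathbf Y_{\mathrm{LC}})\le V_{\overline J}\,(N+m)\,\varepsilon+Np_{\mathrm{ap}} .$$
*More generally, suppose that $F:\mathbb N_0^J\to[0,M]$ depends only on the coordinates in $I$ and changes by at most $1$ under any single move. Then*
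$$\big|\mathbb EF(\mathbf Y_{\mathrm{BO}})-\mathbb EF(\mathbf Y_{\mathrm{LC}})\big|\le V_I\,(N+m)\,\varepsilon+MNp_{\mathrm{ap}} .$$

The choice $F=\min(n_j,N)$ bounds the error in the mean queue length at node $j$.

*Proof.* The first statement is the second one for indicator functions. Put $\psi(s)=\sum_is_iv_i$, where the sum runs over all positions.

For $s_i\ge1$, the difference $\psi(s)-S_i\psi(s)$ is the probability that a move from $i$ touches $I$. It is therefore at least $|F(s)-S_iF(s)|$. Hence $\psi$, $\psi+F$ and $\psi+M-F$ belong to $\mathcal M$. Applying Theorem 5 to these three functions gives
$$|\pi_{\mathrm{BO}}F-\pi^-F|\le\pi_{\mathrm{BO}}\psi-\pi^-\psi\le\pi_1^+\psi-\pi^-\psi .$$

Let $\pi^\circ$ be the mixture with weights $v(0,k)=w_k$, $k<N$. Then $\pi_1^+=(1-\varepsilon)\pi^\circ+\varepsilon\mu$ for a distribution $\mu$ with $\mu K=N+m$. We have $\psi\le V_IK$, and $\pi^\circ\psi\le\pi^-\psi$ by Lemma 2. So
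$$|\pi_{\mathrm{BO}}F-\pi^-F|\le V_I(N+m)\varepsilon .$$

Finally, comparing weights gives $\pi^-\ge(\lambda/\lambda_{\mathrm{LC}})^N\pi_{\mathrm{LC}}$ pointwise. By Proposition 7,
$$d_{\mathrm{TV}}(\pi^-,\pi_{\mathrm{LC}})\le1-(1-p_{\mathrm{ap}})^N\le Np_{\mathrm{ap}}.$$
Thus $|\pi^-F-\pi_{\mathrm{LC}}F|\le MNp_{\mathrm{ap}}$. ∎

**Corollary 9.** *Fix the routing and the non-decreasing, unfrozen service rates. Suppose that*
$$\varphi_\infty:=\min_{j\in\overline J}\ \sup_n\nu_j(n)/\eta_j<\infty,$$
*and fix $\lambda<\varphi_\infty$. Then there are $c,C>0$ such that, for all large $N$, the SOQN-BO is stable and*
$$c\,B(\lambda)\le d_{\mathrm{TV}}(\mathbf Y_{\mathrm{BO}},\mathbf Y_{\mathrm{LC}})\le C\,N\,B(\lambda).$$
*Moreover,*
$$\lim_{N\to\infty}d_{\mathrm{TV}}(\mathbf Y_{\mathrm{BO}},\mathbf Y_{\mathrm{LC}})^{1/N}=\lambda/\varphi_\infty .$$

*Proof.* Put $\sigma=\lambda/\varphi_\infty$ and $B=B(\lambda)=w_N/(Z+w_N)$. For the unfrozen rates, $\sum_kG(k)y^k$ is a product of $J$ series with positive coefficients, and its radius of convergence is $\varphi_\infty$. So the monotone sequence $\varphi(N)=G(N-1)/G(N)$ tends to $\varphi_\infty$.

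It follows that $\rho\to\sigma$, that $Z$ and $m$ stay bounded, and that $B^{1/N}\to\sigma$. Both $p_{\mathrm{ap}}$ and $\varepsilon$ are $O(B)$, so Theorem 8 gives the upper bound.

For the lower bound, freeze the rates at $N$. By (1), $\eta_j\varphi(N+1)\le\nu_j(N)$ for all $j$, and hence $w_{N+1}\ge\sigma w_N$. By Theorem 5, the pool of the SOQN-BO is empty with probability
$$p_{\mathrm{ex}}\ge\pi^{\mathrm{open}}(K\ge N)\ge\frac{(1+\sigma)B}{1+\sigma B}.$$
In the adjusted SOQN-LC, this event has probability
$$B(\lambda_{\mathrm{LC}})\le(\lambda_{\mathrm{LC}}/\lambda)^NB\le(1-p_{\mathrm{ap}})^{-N}B=(1+o(1))B.$$
The difference is at least $(\sigma-o(1))B$. ∎

**Remark 10.** The distance does not tend to zero uniformly over all stable loads. Take one node with rate $1$ and no feedback, and let $\lambda=1-1/N$. Then $p_{\mathrm{ex}}=\lambda^N\to1/e$. In the adjusted SOQN-LC, the node is idle with probability $1/N>1/(N+1)$. This forces $\lambda_{\mathrm{LC}}<1$, and thus $B(\lambda_{\mathrm{LC}})\le1/N$.

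## 4. Approximation of the external queue

### 4.1. General routing

For the external queue we obtain bounds that are uniform in the load. By Little's law, the bounds for $L_{\mathrm{ex}}$ hold with the same factors for the mean external waiting time.

**Theorem 11.** *Consider a stable SOQN-BO with non-decreasing service rates.*

*(i) We have*
$$p_{\mathrm{ex}}\le\Big(2+\frac1q\Big)p_{\mathrm{ap}},\qquad L_{\mathrm{ex}}\le\min\Big\{1+\frac1q+\frac1{q^2},\ \ \frac{1+m}{q\,(1+mp_{\mathrm{ap}})}\Big\}\,L_{\mathrm{ap}} .$$

*(ii) If every $\nu_j$ is also concave on $\mathbb N_0$, then*
$$p_{\mathrm{ex}}\ge\frac12\,p_{\mathrm{ap}},\qquad L_{\mathrm{ex}}\ge\frac1{34}\,L_{\mathrm{ap}} .$$

*Proof.* Put $\kappa=\rho/(1-\rho)=qm$, so that $L_{\mathrm{ap}}=\kappa p_{\mathrm{ap}}$.

(i) The second term of the minimum comes from Corollary 6. For the other bounds, let $f$ be non-decreasing on $\mathbb N_0$ and zero below $N$.

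The weights of $\pi_t^+$ sum to at least
$$t\Big(Z+\frac{w_N}{1-\rho}\Big)=\frac{t\,w_N}{(1-\rho)p_{\mathrm{ap}}}.$$
Since $\varphi$ is non-decreasing, $w_{N-i}\le\rho^{-i}w_N$ for $1\le i\le N$. Theorem 5 therefore gives
$$\pi_{\mathrm{BO}}f(K)\le\frac{p_{\mathrm{ap}}}t\Big(\sum_{x<t}\Phi(x)+\sum_{x\ge t}z^{x-t+1}f(N+x)\Big), \tag{6}$$
where
$$\Phi(x)=f(N+x)+(1-\rho)\sum_{i=1}^x\rho^{-i}f(N+x-i).$$

Choose $t=\lceil\kappa\rceil$. For $x\le t-1<\kappa$ we have $\rho^{-x}\le e^{x/\kappa}\le1+(e-1)x/\kappa$. Hence
$$\frac1t\sum_{x<t}\rho^{-x}\le\frac{e+1}2<2,\qquad\frac mt\le\frac1q .$$

For $f(k)=1_{\{k\ge N\}}$ we get $\Phi(x)=\rho^{-x}$, and the second sum in (6) equals $m$. This proves the bound for $p_{\mathrm{ex}}$.

For $f(k)=(k-N)^+$ we get $\Phi(0)=0$ and $\Phi(x+1)-\Phi(x)=\rho^{-x}$, so $\Phi(x)=\kappa(\rho^{-x}-1)$. The second sum in (6) equals $m(t+m)$. Therefore
$$L_{\mathrm{ex}}\le p_{\mathrm{ap}}\Big(\kappa+m+\frac{m^2}t\Big)\le\Big(1+\frac1q+\frac1{q^2}\Big)L_{\mathrm{ap}} .$$

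(ii) Lemma 15 in the appendix shows $\pi^{\mathrm{open}}(K\ge N)\ge p_{\mathrm{ap}}/2$. With Theorem 5, this proves the first bound.

For $\tau>0$, let
$$g_\tau=\sum_{l\ge0}e^{-\Lambda\tau}\frac{(\Lambda\tau)^l}{l!}\,\mathbf P^l(K-N)^+.$$
This function belongs to $\mathcal M$. For $s\in E$, the value $g_\tau(s)$ is the mean external queue length at time $\tau$ after a start in $s$. Stationarity, Theorem 5 and Lemma 2 give
$$L_{\mathrm{ex}}=\pi_{\mathrm{BO}}g_\tau\ge\pi^{\mathrm{open}}g_\tau\ge\tfrac12\,p_{\mathrm{ap}}\,g_\tau[0,N]. \tag{7}$$

To bound $g_\tau[0,N]$, we use a sample-path coupling of the type in [1]. Start the SOQN-BO with $x=0$ and $\mathbf n\sim\alpha_N$. Start the stability network, marked by primes, in the same $\mathbf n$. The two systems share the following randomness, which is independent of the arrivals.

* Each position has an i.i.d. list of routing decisions. The $l$-th move from that position uses the $l$-th entry.
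* Node $j$ has a Poisson clock of rate $\nu_j(N)$ with independent uniform marks in $(0,1)$. A ring causes a move if its mark is at most $\nu_j(n_j)/\nu_j(N)$.

Let $C_i$ count the moves from position $i$, and let $\mathrm{Arr}$ and $\mathrm{Dep}$ count arrivals and departures. We claim that $C_j\le C_j'$ for all $j\in\overline J$ at all times.

As long as this holds, the common lists give $\mathrm{Dep}\le\mathrm{Dep}'$, and hence
$$C_{\mathrm{ex}}=\min(\mathrm{Arr},\mathrm{Dep})\le\mathrm{Dep}'=C_{\mathrm{ex}}'.$$
Suppose that clock $j$ rings while $C_j=C_j'$. Node $j$ has received at least as many customers in the primed system, so $n_j\le n_j'$. A move in the SOQN-BO thus implies a move in the primed system. The claim follows by induction over the events.

The variable $\mathrm{Dep}'(\tau)$ is independent of the arrivals and has mean $\varphi(N)\tau$. Jensen's inequality yields
$$g_\tau[0,N]=\mathbb E\big(\mathrm{Arr}(\tau)-\mathrm{Dep}(\tau)\big)^+\ge\mathbb E\big(\mathrm{Arr}(\tau)-\varphi(N)\tau\big)^+ .$$
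By Lemma 16 in the appendix, the right side is at least $\kappa/17$ for some $\tau$. Insert this in (7). ∎

**Remark 12.** The dependence on $q$ cannot be removed. For $N=1$, the system is an $M/G/1$ queue whose service time $\Theta$ is the passage time through the inner network. The Pollaczek–Khinchine formula gives
$$L_{\mathrm{ex}}/L_{\mathrm{ap}}=\mathbb E\Theta^2/\big(2(\mathbb E\Theta)^2\big).$$
Take two parallel nodes, chosen with probabilities $q\le1/2$ and $1-q$. If the rate of the second node tends to infinity, the ratio tends to $1/q$ at every load.

For any fixed network and $N$, the second term of the minimum in (i) tends to $1/q$ both as $\rho\to0$ and as $\rho\to1$. For $q\le 1/2$, it is thus best possible in both limits.

For $N=1$ and a line of $J$ equal nodes, the ratio is $(1+1/J)/2$. So $1/34$ cannot be replaced by a constant above $1/2$.

### 4.2. Special case: lines with constant rates

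Let $\pi_{\mathrm{ap}}$ be the mixture with weights $v(0,k)=w_k$ for $k<N$ and $v(x,N)=w_N\rho^x$ for $x\ge0$. Under $\pi_{\mathrm{ap}}$, the variable $K$ is distributed as in the reduced SOQN-BO of [10]. That is the birth-and-death process with birth rate $\lambda$ and death rates $\varphi(\min(k,N))$.

The following proof uses a submodularity property of the kind known for queues in series from Weber and Stidham [15].

**Proposition 13.** *Consider a stable SOQN-BO with $r(0,1)=r(1,2)=\dots=r(J,0)=1$ and $\nu_j(n)=\nu_j(1)$ for all $j$ and all $n\ge1$. Then*
$$\pi_{\mathrm{BO}}\big[(K-y)^+\big]\le\pi_{\mathrm{ap}}\big[(K-y)^+\big]\qquad\text{for all } y\ge0 .$$
*In particular, $L_{\mathrm{ex}}\le L_{\mathrm{ap}}$.*

For $J=1$, equality holds.

*Proof.* Let $f(k)=(k-y)^+$, $g=\mathbf P^lf(K)$ and $h=Ag$. These functions grow at most linearly. Define $d$, $D$ and $\varphi$ as in the proof of Theorem 5, and put
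$$b(x)=d(x)-D(x)=h[x+1,N-1]-h[x,N].$$
By (4), (5) and summation by parts, $\pi_{\mathrm{ap}}(\mathbf Pg-h)$ is a positive multiple of
$$\lambda b(0)-(\varphi-\lambda)\sum_{x\ge1}\rho^xb(x).$$
Since $(\varphi-\lambda)\sum_{x\ge1}\rho^x=\lambda$, this is non-positive if $b$ is non-decreasing. In that case $\pi_{\mathrm{ap}}\mathbf P^lf(K)$ is non-increasing in $l$, and the claim follows from (2) and Fatou's lemma.

To show that $b$ is non-decreasing, describe a state by a vector $\mathbf u=(u_{-1},u_0,\dots,u_J)$ with $x=u_{-1}-u_0$ and $n_j=u_{j-1}-u_j$. Initially $u_J=0$. Arrivals, admissions and potential services act by
$$u_{-1}\leftarrow u_{-1}+1,\qquad u_0\leftarrow\min(u_{-1},u_J+N),\qquad u_j\leftarrow\min(u_j+1,u_{j-1}).$$
These maps are monotone and commute with coordinatewise minima.

Fix $\mathbf n$ with $|\mathbf n|=N-1$ and a node $j$. Apply the same events to the four states
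$$s^1=(x+1,\mathbf n),\quad s^2=(x,\mathbf n+\mathbf e_j),\quad s^3=(x+2,\mathbf n),\quad s^4=(x+1,\mathbf n+\mathbf e_j).$$
Initially, and hence always, $\mathbf u^1=\min(\mathbf u^2,\mathbf u^3)$ and $\mathbf u^4\ge\max(\mathbf u^2,\mathbf u^3)$. Also, $u_{-1}^3=u_{-1}^4=u_{-1}^1+1=u_{-1}^2+1$.

Since $K=u_{-1}-u_J$, we obtain $K^2\le K^1$ and $K^4\le\min(K^3,K^2+1)$. Moreover, $K^2=K^1$ or $K^3=K^1+1$. In both cases, monotonicity and convexity of $f$ give
$$f(K^3)-f(K^4)\ge f(K^1)-f(K^2).$$
Thus $h(s^3)-h(s^4)\ge h(s^1)-h(s^2)$. Averaging over the pair $(\mathbf n,j)$ of Lemma 1(i) gives $b(x+1)\ge b(x)$. ∎

## 5. Application to RMFS

In the RMFS of [10, Section 5], the resources are robots. In the numerical example there, travel nodes have linear rates, and the picking and replenishment stations have constant rates. So Theorems 8 and 11 apply in full.

The example has $\lambda=0.13\,\mathrm s^{-1}$, mean picking times of $10\,\mathrm s$ and a mean replenishment time of $30\,\mathrm s$. Let each of the two picking stations be chosen with probability $1/2$, and let a pod be replenished with probability $1/5$. These values reproduce the idle probabilities reported in [10].

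Then $q=1/10$, $V_{\overline J}=5.4$ and $\varphi_\infty=\frac16\,\mathrm s^{-1}$. By Corollary 9, the total variation error of the adjusted SOQN-LC is $0.78^{N+o(N)}$.

Theorem 11 also controls the error in the number of robots. For a target $\ell>0$, let $N^*$ be the smallest $N$ for which the system is stable and $L_{\mathrm{ex}}\le\ell$. Define $N_{\mathrm{ap}}$ in the same way with $L_{\mathrm{ap}}$, and write $\rho_N=\lambda/\varphi(N)$.

**Corollary 14.** *Suppose that the service rates are non-decreasing and concave, and that the system is stable for some $N$. Then*
$$N^*\le N_{\mathrm{ap}}+\Big\lceil\frac{\log(1+q^{-1}+q^{-2})}{\log(1/\rho_{N_{\mathrm{ap}}})}\Big\rceil,\qquad N_{\mathrm{ap}}\le N^*+\Big\lceil\frac{\log34}{\log(1/\rho_{N^*})}\Big\rceil .$$

*Proof.* Replacing $N$ by $N+l$ does not decrease any death rate of the process in Section 4.2. Its steady state therefore decreases stochastically. With $\pi_{\mathrm{ap}}$ taken for $N$ resources,
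$$L_{\mathrm{ap}}(N+l)\le\pi_{\mathrm{ap}}\big[(K-N-l)^+\big]=\rho_N^{\,l}\,L_{\mathrm{ap}}(N).$$
Apply this at $N=N_{\mathrm{ap}}$ with Theorem 11(i), and at $N=N^*$ with Theorem 11(ii). ∎

Since $\rho_N$ is non-increasing, the error in the number of robots stays bounded as $\ell\to0$.

## 6. Conclusion

For non-decreasing service rates, the adjusted SOQN-LC reproduces the whole distribution of the resource network up to an explicit error. If the rates are also concave, the approximate mean external queue length is correct up to a factor that depends only on $q$. Both results follow from the enclosure in Theorem 5.

Three questions remain open. The worst-case value of $L_{\mathrm{ex}}/L_{\mathrm{ap}}$ lies between the orders $q^{-1}$ and $q^{-2}$, and we have determined it only in the light- and heavy-traffic limits. The best lower constant for concave rates lies between $1/34$ and $1/2$. Finally, the adjusted rate exists for arbitrary positive service rates, but our error bounds do not cover rates that decrease.

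## Appendix A. Omitted proofs

**Lemma 15.** *If all $\nu_j$ are non-decreasing and concave on $\mathbb N_0$, then $\pi^{\mathrm{open}}(K\ge N)\ge p_{\mathrm{ap}}/2$.*

*Proof.* Shanthikumar and Yao [11] proved that the throughput of a closed Jackson network is non-decreasing and concave in the population if every service rate is non-decreasing and concave. So $\varphi$ is concave, and
$$\varphi(N-l)\,\varphi(N+l)\le\varphi(N)^2,\qquad 0\le l\le N. \tag{8}$$

Put $\Sigma_+=\sum_{k\ge N}w_k/w_N$ and $\Sigma_-=Z/w_N$. Then
$$\pi^{\mathrm{open}}(K\ge N)=\frac1{1+\Sigma_-/\Sigma_+},\qquad p_{\mathrm{ap}}=\frac1{1+(1-\rho)\Sigma_-}.$$
The claim is therefore equivalent to
$$1/\Sigma_+-1/\Sigma_-\le2(1-\rho). \tag{9}$$

Let $a_i=\prod_{l=1}^i\varphi(N)/\varphi(N+l)$ for $0\le i<N$, and $a_i=0$ for $i\ge N$. Since $\varphi$ is non-decreasing, $a_{i+1}\le a_i$ and $a_{i+j}\le a_ia_j$. For $0<y\le1$, define
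$$F_+(y)=\sum_ia_iy^i,\qquad F_-(y)=\sum_ia_iy^{-i-1}.$$
Clearly $\Sigma_+\ge F_+(\rho)$. For $i<N$, (8) gives
$$\frac{w_{N-1-i}}{w_N}=\rho^{-i-1}\prod_{l=1}^i\frac{\varphi(N-l)}{\varphi(N)}\le\rho^{-i-1}a_i ,$$
so $\Sigma_-\le F_-(\rho)$.

Expanding the squares shows
$$F_+(y)^2\ge\sum_n(n+1)a_ny^n\ge F_+'(y),\qquad F_-(y)^2\ge\sum_n(n+1)a_ny^{-n-2}=-F_-'(y).$$
Hence $1/F_+$ and $1/F_-$ are $1$-Lipschitz on $(0,1]$. They agree at $y=1$, which proves (9). ∎

**Lemma 16.** *Let $0<\rho<1$ and $\kappa=\rho/(1-\rho)$. There is $a>0$ such that a Poisson variable $\xi$ with mean $a$ satisfies $\mathbb E(\xi-a/\rho)^+\ge\kappa/17$.*

*Proof.* If $\kappa<2$, take $a=\rho/2$. Since $(\xi-\frac12)^+\ge\xi/2$, the expectation is at least $\rho/4\ge\kappa/12$.

Let $\kappa\ge2$ and take the integer $a=\max(1,\lfloor\kappa^2/e^2\rfloor)$. From $a!\le e\,a^{a+1/2}e^{-a}$ we get
$$\mathbb E(\xi-a)^+=a\Pr(\xi=a)\ge\sqrt a/e.$$
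A Poisson variable with integer mean $a$ satisfies $\Pr(\xi>a)\le1/2$; see [12].

Put $u=e\sqrt a/\kappa$. Since $a/\rho=a+a/\kappa$,
$$\mathbb E(\xi-a/\rho)^+\ge\mathbb E(\xi-a)^+-\frac a\kappa\Pr(\xi>a)\ge\frac{\sqrt a}e-\frac a{2\kappa}=\frac\kappa{2e^2}\big(1-(1-u)^2\big).$$
Our choice of $a$ gives $2^{-1/2}\le u\le e/2$, so $|1-u|\le0.36$. Finally, $(1-0.36^2)/(2e^2)>1/17$. ∎

## References

[1] I. Adan and J. van der Wal. Monotonicity of the throughput of a closed queueing network in the number of jobs. *Operations Research* 37 (1989), 953–957.

[2] B. Avi-Itzhak and D. P. Heyman. Approximate queuing models for multiprogramming computer systems. *Operations Research* 21 (1973), 1212–1230.

[3] Y. Dallery. Approximate analysis of general open queuing networks with restricted capacity. *Performance Evaluation* 11 (1990), 209–222.

[4] B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36 (1965), 272–279.

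[5] I. Grosof, Y. Hong, M. Harchol-Balter and A. Scheller-Wolf. The RESET and MARC techniques, with application to multiserver-job analysis. *Performance Evaluation* 162 (2023).

[6] Y. Hong. An interpretable universal bound for multiserver queues via a leave-one-out technique. arXiv:2510.11015.

[7] S. S. Lavenberg. Stability and maximum departure rate of certain open queueing networks having finite capacity constraints. *RAIRO Informatique* 12 (1978), 353–370.

[8] Y. Li and D. A. Goldberg. Simple and explicit bounds for multiserver queues with $1/(1-\rho)$ scaling. *Mathematics of Operations Research* 50 (2025).

[9] W. A. Massey. Stochastic orderings for Markov processes on partially ordered spaces. *Mathematics of Operations Research* 12 (1987), 350–367.

[10] S. Otten, R. Krenzler, L. Xie, H. Daduna and K. Kruse. Lost-customers approximation of semi-open queueing networks with backordering: An application to minimise the number of robots in robotic mobile fulfilment systems. arXiv:1912.01782. Journal version: Analysis of semi-open queueing networks using lost customers approximation with an application to robotic mobile fulfilment systems, *OR Spectrum* 44 (2022). Numbers of statements and sections refer to the arXiv version.

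[11] J. G. Shanthikumar and D. D. Yao. Second-order properties of the throughput of a closed queueing network. *Mathematics of Operations Research* 13 (1988), 524–534.

[12] H. Teicher. An inequality on Poisson probabilities. *Annals of Mathematical Statistics* 26 (1955), 147–149.

[13] N. M. van Dijk and B. F. Lamond. Simple bounds for finite single-server exponential tandem queues. *Operations Research* 36 (1988), 470–477.

[14] J. S. H. van Leeuwaarden, B. W. J. Mathijsen, F. Sloothaak and G. B. Yom-Tov. The restricted Erlang-R queue: Finite-size effects in service systems with returning customers. arXiv:1612.07088.

[15] R. R. Weber and S. Stidham. Optimal control of service rates in networks of queues. *Advances in Applied Probability* 19 (1987), 202–218.
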